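# Do Balanced Priors Give Balanced Partitions? On the Stochastic Ordering of Gibbs Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs partition priors can be ranked by the B-sequence of Lee and Sang, which measures how strongly a prior favors individual balanced partitions. We ask whether a prior that ranks as more balanced also generates more balanced partitions. In general it does not: for two balance-averse priors conditioned on three clusters, the usual diversity indices can be ordered the wrong way with probability close to one. We prove that it does, through a coupling in the dominance order, whenever the cluster-size weights of one prior are log-concave up to some size and log-convex beyond it. This covers all infinitely exchangeable Gibbs partitions, including every Pitman–Yor process. The main step is a version of Efron's monotonicity theorem that allows heavy tails, proved jointly with a positive correlation inequality. We also determine exactly which patterns of log-concavity and log-convexity guarantee each of these properties.

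## 1 Introduction

A prior for Bayesian clustering expresses beliefs about how many clusters there are and how evenly the data are spread among them. Lee & Sang (2022) developed a theory of the second feature. They call a model balance-averse or balance-seeking according to how the probability of a partition changes when its cluster sizes are evened out, and they rank Gibbs partitions by a *B-sequence*. Other authors describe a prior through the distribution of its cluster sizes or of a diversity index (Green & Richardson, 2001; Miller & Harrison, 2018; Greve et al., 2022). Lee and Sang treat these as different perspectives. Connecting them raises three questions.

First, does the B-sequence *order the samples*? The ranking says that a likelihood ratio is monotone in the dominance order. On a totally ordered set this would imply stochastic ordering, but on a partially ordered set it need not. The standard remedy is the inequality of Fortuin et al. (1971). It requires a distributive lattice, which the dominance lattice is not in general (Brylawski, 1973).

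Second, what happens for *heavy-tailed* cluster sizes? Given their number, the cluster sizes of a Gibbs partition are i.i.d. variables conditioned on their sum. For log-concave variables there are two classical tools. Efron (1965) showed that they increase stochastically with their sum. Cohen & Sackrowitz (1987) used the conditional positive correlation of Schur-convex statistics to prove that tests of homogeneity are unbiased; see also Kerner & Némethi (2017) for uniform compositions. Among infinitely exchangeable Gibbs partitions, log-concavity means discount parameter $\sigma\le-1$, which leaves out every Pitman–Yor process. Efron's theorem has been extended to dependent variables (Saumard & Wellner, 2018; Pellerey & Navarro, 2022), but its conclusion can fail for heavy tails (Rafferty et al., 2018).

Finally, *which* shapes of the weights guarantee such conclusions?

**Scope and Contributions.** We study weights that are first log-concave and then log-convex, where either part may be absent. First, we show that Efron's theorem survives for these weights in the weak majorization order, and that monotone statistics are positively correlated (Theorem 3.2). Second, we deduce that the B-sequence orders the samples, with a necessary and sufficient condition when the number of clusters is random (Theorem 3.3). Third, we show that balance-averseness alone is not enough (Proposition 4.1). Finally, we classify the sign patterns of the curvature of the log-weights for which each conclusion always holds (Theorem 4.2).

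## 2 Backgrounds

### 2.1 Notations

Let $\mathcal I_n^k$ be the set of integer partitions $x=(x_1\ge\dots\ge x_k\ge1)$ of $n$, and let $\mathcal I_n=\bigcup_k\mathcal I_n^k$. Write $T_j(x)=x_1+\dots+x_j$, padding $x$ with zeros when needed. For a random partition of $\{1,\dots,n\}$, we denote the ranked cluster sizes by $X\in\mathcal I_n$ and the number of clusters by $K$. The mean of a function $\varphi$ under a law $\nu$ is $\nu(\varphi)$. Monotonicity is always meant in the weak sense.

### 2.2 Comparison of Balancedness Between Distributions

**Definition 2.1** (Dominance order). For integer partitions $x,y$, possibly of different integers, write $x\unlhd y$ if $T_j(x)\le T_j(y)$ for all $j$. A function of partitions is *increasing* if it preserves $\unlhd$.

This is weak majorization. On $\mathcal I_n^k$ it is the reverse of the order used by Lee & Sang (2022), so $x\unlhd y$ means that $x$ is at least as balanced as $y$.

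For convex $\psi$, the sum $\sum_j\psi(x_j)$ is increasing on $\mathcal I_n^k$ (Marshall et al., 2011). In particular, the number of singletons $\sum_j(2-x_j)_+$ and the excess
$$E_r(x)=\sum_j(x_j-r)_+$$
are increasing on $\mathcal I_n^k$. On the whole of $\mathcal I_n$, the largest size and the number of linked pairs are increasing, while $K$, the Shannon index and the Gini–Simpson index are decreasing.

**Definition 2.2.** For finitely supported laws on integer partitions, write $\nu\unlhd\nu'$ if $\nu(\varphi)\le\nu'(\varphi)$ for all increasing $\varphi$. Call $\nu$ *associated* if $\operatorname{Cov}_\nu(\varphi,\psi)\ge0$ for all increasing $\varphi,\psi$.

These notions go back to Nevius et al. (1977) and Esary et al. (1967). By Strassen (1965), $\nu\unlhd\nu'$ holds if and only if there is a coupling with $X\unlhd X'$ almost surely. We use two standard properties.

* **(P1)** If $\nu$ is associated and $\nu'$ has an increasing density $h$ with respect to $\nu$, then $\nu\unlhd\nu'$. A decreasing density gives $\nu'\unlhd\nu$. Indeed, $\nu'(\varphi)-\nu(\varphi)=\operatorname{Cov}_\nu(\varphi,h)$.
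* **(P2)** A mixture of associated laws that form a chain under $\unlhd$ is associated. Indeed, the covariances within components are nonnegative, and the component means of two increasing functions are similarly ordered.

### 2.3 Gibbs Partitions

Under $\mathsf{Gibbs}_{[n]}(V,W)$, a set partition with cluster sizes $x_1,\dots,x_k$ has probability $V_{n,k}\prod_jW_{x_j}$. We assume $W_s>0$ for all $s$ and put
$$w_s=W_s/s!,\qquad \rho_s=w_{s+1}/w_s .$$
Given $K=k$, the law of $X$ does not depend on $V$. It is obtained by drawing positive integers $s_1,\dots,s_k$ with sum $n$, with probability proportional to $\prod_jw_{s_j}$, and ranking them (Pitman, 2006). We denote this law by $\nu^w_{n,k}$ or simply $\nu_{n,k}$. It is unchanged when $w_s$ is replaced by $c\lambda^sw_s$ with $c,\lambda>0$.

The B-sequence is
$$B_s(W)=-s(\log W_{s+1}-2\log W_s+\log W_{s-1}),\qquad s\ge2 .$$
Lee and Sang rank $W$ as more balanced than $W'$ when $B(W)\ge B(W')$ termwise. Equivalently, $\log(W_s/W'_s)$ is concave, which is the relative log-concavity order of Whitt (1985). Balance-averse and balance-seeking weights are those with $B\le0$ and $B\ge0$, respectively.

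Apart from the two trivial partitions, an infinitely exchangeable Gibbs partition can be written with $W_s=\Gamma(s-\sigma)/\Gamma(1-\sigma)$ for some $\sigma<1$, or with $W_s\equiv1$, in which case we set $\sigma=-\infty$ (Gnedin & Pitman, 2006). Its B-sequence decreases in $\sigma$.

## 3 Stochastic Ordering of Gibbs Partitions and Related Properties

### 3.1 Monotonicity Beyond Log-concavity

Say that $w$ has an *ascent* at $s\ge2$ if $\rho_s>\rho_{s-1}$, and a *descent* if $\rho_s<\rho_{s-1}$.

**Definition 3.1.** The weights $w$, or $W$, are *U-shaped* if no ascent is followed by a later descent.

The name refers to the ratios $\rho_s$, which first decrease and then increase. Let $B^*_s=-s\log(1+1/s)$ be the B-sequence for $\sigma=-1$. Then
$$B_s(W)-B_s^*=-s\log(\rho_s/\rho_{s-1}),\tag{1}$$
so U-shaped means that once the B-sequence falls below $B^*$, it never rises above it.

**Examples.** Infinitely exchangeable Gibbs partitions are U-shaped, because $\rho_s=(s-\sigma)/(s+1)$ is monotone, as is $\rho_s=1/(s+1)$ for $\sigma=-\infty$. Balance-seeking weights are U-shaped because their $\rho_s$ decreases. In the ESC model of Betancourt et al. (2022), $w$ is proportional to the cluster size distribution. This may be Poisson, negative binomial, logarithmic, or a power law $s^{-\gamma}$.

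The following is our main tool. Its proof is in Appendix A.

**Theorem 3.2.** *Let $w$ be U-shaped. For all $1\le k<n$:*

1. *(growth) $\nu_{n-1,k}\unlhd\nu_{n,k}$;*
2. *(more clusters) $\nu_{n,k+1}\unlhd\nu_{n,k}$;*
3. *(association) $\nu_{n,k}$ is associated.*

Part 1 says that one datapoint can be added so that, simultaneously for all $j$, the total size of the $j$ largest clusters does not fall. Individual clusters may have to shrink. For the log-convex weights $w=(1,1,1,M,M^2,\dots)$ and $k=2$, the smaller cluster has size 2 with probability $1/3$ when $n=4$, and with probability $1/(1+M)$ when $n=5$. Efron's coordinatewise conclusion therefore fails for $M>2$, even after ranking.

Log-concave weights supported on $\{1,\dots,m\}$, such as the binomial ESC weights, are limits of positive log-concave weights. The theorem extends to them whenever the laws involved are defined.

### 3.2 Do Balanced Priors Give Balanced Partitions?

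**Theorem 3.3.** *Suppose $B(W)\ge B(W^\circ)\ge B(W')$ for some U-shaped $W^\circ$. In particular, it suffices that $B(W)\ge B(W')$ and one of $W,W'$ is U-shaped. Then*
$$\nu^w_{n,k}\unlhd\nu^{w'}_{n,k'}\qquad\text{for all }n\ge k\ge k'\ge1 .$$
*Moreover, for arbitrary $V,V'$, the partitions $\mathsf{Gibbs}_{[n]}(V,W)$ and $\mathsf{Gibbs}_{[n]}(V',W')$ can be coupled with $X\unlhd X'$ if and only if $K$ is stochastically at least as large as $K'$.*

The proof is in Appendix B. For projective models, the shape condition holds automatically.

**Corollary 3.4.** *Condition two infinitely exchangeable Gibbs partitions with parameters $-\infty\le\sigma\le\sigma'<1$ on having $k$ clusters among $n$ points. They can be coupled so that the first is almost surely at least as balanced as the second.*

**Examples.** Given $K=k$, raising $\sigma$ stochastically increases the largest cluster, the number of singletons and the number of linked pairs. It stochastically decreases the Shannon and Gini–Simpson indices. Thus the ranking of mixtures of finite mixtures, the Dirichlet process and the Pitman–Yor process in Lee & Sang (2022) holds for all these statistics at once, at every sample size.

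For the Pitman–Yor process with fixed $\sigma$ and concentrations $\theta\ge\theta'>-\sigma$, the likelihood ratio of $K$ is proportional to $\prod_{i=1}^{k-1}(\theta+i\sigma)/(\theta'+i\sigma)$, which increases in $k$. Hence raising the concentration makes the partition stochastically more balanced, with no conditioning.

### 3.3 Positive Correlation of Balancedness Statistics

Parts 2 and 3 of Theorem 3.2, together with (P2), remove the conditioning on $K$.

**Corollary 3.5.** *If $W$ is U-shaped, the law of $X$ under $\mathsf{Gibbs}_{[n]}(V,W)$ is associated for every $V$. Consequently, let $P_1\ge P_2\ge\cdots$ be the ranked frequencies of an infinitely exchangeable Gibbs partition. Any two bounded, continuous, coordinatewise increasing functions of finitely many of the sums $P_1+\dots+P_j$ have nonnegative covariance.*

The second statement follows from the almost sure convergence $X_j/n\to P_j$ (Kingman, 1978). It applies to the whole two-parameter Poisson–Dirichlet family.

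There is also a version for densities, proved in Appendix B. The order $\unlhd$ is defined on ranked nonnegative real vectors in the same way.

**Corollary 3.6.** *Let $h$ be a density that is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Suppose $\log h$ is concave on $(0,c)$ and convex on $(c,\infty)$ for some $c\in[0,\infty]$. Let $\nu_t$ be the law of $k$ ranked i.i.d. draws from $h$, given that their sum is $t>0$. For bounded continuous increasing $\varphi,\psi$, the map $t\mapsto\nu_t(\varphi)$ is increasing and $\operatorname{Cov}_{\nu_t}(\varphi,\psi)\ge0$.*

This includes the lognormal, inverse Gaussian, inverse gamma and half-Cauchy densities.

**Remark.** The testing result of Cohen & Sackrowitz (1987) extends in the same way. Take independent counts with mass functions proportional to $w_se^{\theta_js}$, $j=1,\dots,k$, where $w$ is U-shaped. Given their sum $n$, their ranked law has density proportional to $\sum_\pi\exp(\sum_j\theta_{\pi(j)}x_j)$ with respect to $\nu_{n,k}$, where $\pi$ runs over permutations. This density is symmetric and convex, hence increasing. By (P1), every Schur-convex test of $\theta_1=\dots=\theta_k$ with conditional size $\alpha$ has power at least $\alpha$.

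## 4 When the Comparison Fails

### 4.1 A Reversal Between Balance-averse Models

The shape condition in Theorem 3.3 cannot be replaced by the rich-get-richer property.

**Proposition 4.1.** *For all large $N$ there are balance-averse weights $W,W'$, depending on $N$, with $B(W)\ge B(W')$ and the following property. As $N\to\infty$, in probability,*
$$X/N\to(9,2,2)\ \text{ under }\nu^w_{13N,3},\qquad X/N\to(6,6,1)\ \text{ under }\nu^{w'}_{13N,3}.$$

The prior that ranks as more balanced thus has the larger top cluster. Its limiting Shannon index is smaller, $0.83$ against $0.91$, and so is its Gini–Simpson index, $80/169$ against $96/169$. The construction is in Appendix B.

### 4.2 Classification of Sign Patterns

For a sequence $\varepsilon=(\varepsilon_s)_{s\ge2}$ in $\{-1,0,1\}$, let $\mathcal W(\varepsilon)$ be the set of positive weights with $\operatorname{sign}(B_s-B_s^*)=\varepsilon_s$ for all $s$. By (1), $\varepsilon$ records where $w$ is locally log-concave and where it is locally log-convex. An *inversion* is a pair $2\le a<b$ with $\varepsilon_a=-1$ and $\varepsilon_b=1$.

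**Theorem 4.2.** *Fix $\varepsilon$. In each statement below, $n$ and $k$ range over all possible values.*

*(a) Each of the following holds if and only if $\varepsilon$ has no inversion:*

* *$\nu_{n-1,k}\unlhd\nu_{n,k}$ for all $W\in\mathcal W(\varepsilon)$;*
* *$\nu_{n,k+1}\unlhd\nu_{n,k}$ for all $W\in\mathcal W(\varepsilon)$;*
* *the law of $X$ is associated for all $W\in\mathcal W(\varepsilon)$ and all $V$.*

*(b) Each of the following holds if and only if $\varepsilon$ has no inversion with $a\ge3$:*

* *$\nu_{n,k}$ is associated for all $W\in\mathcal W(\varepsilon)$;*
* *$\nu^w_{n,k}\unlhd\nu^{w'}_{n,k}$ for all $W,W'\in\mathcal W(\varepsilon)$ with $B(W)\ge B(W')$.*

The conditions differ only at $s=2$. When $n$ and $k$ are fixed, the relative weight of singletons may be arbitrary. This allows, for example, an ESC prior for entity resolution with an inflated or deflated probability of unmatched records. The proof is in Appendix B, and all its counterexamples have at most three clusters.

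## 5 Concluding Remarks

For infinitely exchangeable Gibbs partitions, and for U-shaped weights in general, the B-sequence ranking implies the corresponding ranking of every monotone statistic of the cluster sizes, given their number. For other weights the two can disagree sharply.

Theorem 4.2 classifies sign patterns, so a particular sequence with an inversion may still satisfy its conclusions. Our results also concern priors. A likelihood usually destroys exchangeability, and we do not know natural conditions under which the ordering passes to the posterior.

---

Appendix A proves Theorem 3.2. Appendix B proves Theorem 3.3, Corollary 3.6, Proposition 4.1 and Theorem 4.2.

## A Proof of Theorem 3.2

The three parts are proved together by induction on $n$. The difficult part is growth. We deform log-concave weights into $w$ by raising a geometric tail. The derivative along this path involves a model with one distinguished large cluster, and in that model coordinatewise monotonicity is restored.

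### A.1 Models with a Distinguished Cluster

The auxiliary sequences in this subsection are positive on $\{0,1,\dots\}$ and zero at negative indices. Write $\bar\alpha(i)=\sum_{j\le i}\alpha(j)$, and let $*$ denote convolution. Call $\alpha$ *admissible* if $\bar\alpha$ is log-concave. This is equivalent to
$$\frac{\alpha(i+1)}{\alpha(i)}\le\frac{\bar\alpha(i)}{\bar\alpha(i-1)}\qquad(i\ge1).\tag{2}$$
If $\alpha$ is admissible, $d\ge0$ and $q=\bar\alpha(d+1)/\bar\alpha(d)$, it follows that
$$\bar\alpha(i+1)\ge q\,\bar\alpha(i)\quad(i\le d),\qquad \alpha(i+1)\le q\,\alpha(i)\quad(i>d).\tag{3}$$
Call a sequence $R$ a *reservoir* if it is increasing and log-concave.

The first lemma adapts Efron's argument. Its closure statement is a form of a classical fact in reliability theory (Barlow & Proschan, 1975).

**Lemma A.1.** *Let $\alpha$ be admissible, $R$ a reservoir and $m\ge1$. Let $Y^t=(Y^t_0,\dots,Y^t_m)$ have law proportional to $R(y_0)\alpha(y_1)\cdots\alpha(y_m)$ on nonnegative integer vectors with sum $t$. Then there is a coupling with $Y^t\le Y^{t+1}$ coordinatewise. Moreover, $R*\alpha^{*m}$ is a reservoir.*

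*Proof.* First take $m=1$. The ratio $R(t+1-y)/R(t-y)$ increases in $y$, so $Y_1^t\le_{\rm st}Y_1^{t+1}$.

To treat $Y_0$, fix $0\le u<t$ and set
$$L_t=\sum_{y\le u}R(y)\alpha(t-y),\qquad U_t=\sum_{y>u}R(y)\alpha(t-y).$$
The sequence $R(y)\mathbf 1\{y>u\}$ is increasing, so it equals $\sum_{v>u}c_v\mathbf 1\{y\ge v\}$ for some $c_v\ge0$. Hence $U_t=\sum_{v>u}c_v\bar\alpha(t-v)$. Applying (3) with $d=t-u-1$ gives $U_{t+1}\ge qU_t$ and $L_{t+1}\le qL_t$. Therefore $\mathbb P(Y_0^t>u)\le\mathbb P(Y_0^{t+1}>u)$. This is trivial for $u\ge t$, so $Y_0^t\le_{\rm st}Y_0^{t+1}$.

Together these say $Y_1^t\le_{\rm st}Y_1^{t+1}\le_{\rm st}Y_1^t+1$. The quantile coupling realizes both inequalities almost surely, which gives the required coupling.

The sequence $R*\alpha$ is increasing because $R$ is. Also,
$$\frac{(R*\alpha)(t-1)}{(R*\alpha)(t)}=\mathbb E\,\frac{R(Y_0^t-1)}{R(Y_0^t)}$$
increases in $t$, because $R(y-1)/R(y)$ increases in $y$. Thus $R*\alpha$ is a reservoir.

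For $m>1$, apply the case $m=1$ with the reservoir $R*\alpha^{*(m-1)}$. This couples the last coordinate and the sum of the others monotonically. Conditionally on these, couple the other coordinates by the induction hypothesis. ∎

**Lemma A.2.** *Let $w$ be U-shaped with $\rho_s=\lambda$ for all $s\ge r$, and let $k\ge2$. Put $e_n=\nu_{n,k}(E_r)$. When $e_n>0$, let $\nu_n^*$ be the law with density $E_r/e_n$ with respect to $\nu_{n,k}$. Then $e_n\le e_{n+1}$, and $\nu_n^*\unlhd\nu_{n+1}^*$ whenever $e_n>0$.*

*Proof.* Let $\alpha(i)$ be proportional to $w_{i+1}\lambda^{-i}$, normalized so that $\alpha(i)=1$ for $i\ge r-1$. Subtracting one from each cluster size gives $k$ variables with weights $\alpha$ and sum $t=n-k$.

We first check (2). It is clear if $\alpha(i+1)\le\alpha(i)$. Otherwise $\rho_{i+1}>\lambda$, so there is a descent after $i+1$, and hence $\rho_1\ge\dots\ge\rho_{i+1}$. With $c=\alpha(i+1)/\alpha(i)$, we then have $\alpha(j+1)\ge c\,\alpha(j)$ for $0\le j<i$. Summing gives $\bar\alpha(i)\ge c\,\bar\alpha(i-1)$. So $\alpha$ is admissible.

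We have $e_n>0$ exactly when $t\ge r$, and we may assume this. By symmetry, biasing the ranked vector by $E_r$ is the same as biasing the unranked sizes by $(s_1-r)_+$ and then ranking. Hence $\nu_n^*$ is the law of the ranked version of
$$(Y_0+r+1,\ Y_1+1,\dots,Y_{k-1}+1),$$
where $Y$ is as in Lemma A.1 with $R(y)=y+1$ and total $t-r$. That lemma gives $\nu^*_n\unlhd\nu^*_{n+1}$.

Next put $g=\alpha^{*(k-1)}$. Lemma A.1 with $R\equiv1$ shows that $\bar g$ is log-concave, so $g$ is admissible. Summing over the first coordinate gives $e_n=kN_t/Z_t$, where
$$N_t=\sum_{y\ge0}(y+1)g(t-r-y)=\sum_{i\le t-r}\bar g(i),\qquad Z_t=\sum_{i<r}\alpha(i)g(t-i)+\bar g(t-r).$$
Apply (3) to $g$ with $d=t-r$. Its first inequality gives $N_{t+1}\ge qN_t$. Its second inequality, together with $\bar g(d+1)=q\bar g(d)$, gives $Z_{t+1}\le qZ_t$. Thus $e_{n+1}\ge e_n$. ∎

### A.2 Association Implies Growth

**Lemma A.3.** *Fix $1\le k<n$. If $\nu^w_{n,k}$ is associated for every U-shaped $w$, then $\nu^w_{n-1,k}\unlhd\nu^w_{n,k}$ for every U-shaped $w$.*

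*Proof.* The case $k=1$ is trivial, so let $k\ge2$.

Suppose first that $w$ has no ascent, so that it is log-concave. The claim is then Efron's theorem, and it also follows from Lemma A.1. Indeed, we may replace $\rho_s$ by $\rho_n$ for $s\ge n$ without changing either law. Then $\alpha(i)=w_{i+1}\rho_n^{-i}$ is a reservoir, and it is admissible as in Lemma A.2. Apply Lemma A.1 with $R=\alpha$.

Otherwise let $r_0$ be the first ascent, so that $\rho_{r_0-1}\le\rho_{r_0}\le\cdots$. For $r\ge r_0$ and $\lambda\in[\rho_{r-1},\rho_r]$, define
$$w_s^{r,\lambda}=\begin{cases}w_s,&s\le r,\\ w_r\lambda^{s-r},&s>r.\end{cases}$$
All these weights are U-shaped. The first one, $w^{r_0,\rho_{r_0-1}}$, is log-concave. Consecutive intervals join up, since $w^{r,\rho_r}=w^{r+1,\rho_r}$. For $r\ge n$ the weights agree with $w$ on $\{1,\dots,n\}$. It therefore suffices to show that, for fixed $r$, the claim is preserved as $\lambda$ increases.

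Fix an increasing $\varphi$. For $m\in\{n-1,n\}$ and weights $w^{r,\lambda}$, put $F_m=\nu_{m,k}(\varphi)$ and $D=F_n-F_{n-1}$. Primes denote derivatives in $\log\lambda$. The weight of $x$ depends on $\lambda$ only through the factor $\lambda^{E_r(x)}$, so
$$F_m'=\operatorname{Cov}_{\nu_{m,k}}(\varphi,E_r).$$
By the association hypothesis, $F_n'\ge0$.

If $e_{n-1}=0$, then $D'=F_n'\ge0$. Otherwise put $F_m^*=\nu_m^*(\varphi)$, so that $F_m'=e_m(F_m^*-F_m)$. Rearranging gives
$$D'+e_{n-1}D=(e_n-e_{n-1})(F_n^*-F_n)+e_{n-1}(F_n^*-F_{n-1}^*).$$
Here $F_n^*\ge F_n$ because $F_n'\ge0$, and the other two differences on the right are nonnegative by Lemma A.2. In both cases $D'+e_{n-1}D\ge0$. Hence $D\exp(\int e_{n-1}\,d\log\lambda)$ is increasing, and the inequality $D\ge0$ is preserved. ∎

### A.3 The Induction

The law $\nu_{n,n}$ is a point mass and is associated. Fix $n\ge2$, and assume the theorem for all smaller $n$ and all U-shaped weights.

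*Step 1: association.* Let $k<n$. Subtract one from every part of $x\in\mathcal I_n^k$ and discard the zeros. This lowers $T_j$ by $\min(j,k)$, so it is an order isomorphism onto the partitions of $n-k$ with at most $k$ parts. Given that $\ell$ parts remain, the image of $\nu^w_{n,k}$ has law $\nu^{\tilde w}_{n-k,\ell}$, where $\tilde w_s=w_{s+1}$.

The shifted weights $\tilde w$ are U-shaped. By the induction hypothesis, these conditional laws are associated and form a chain as $\ell$ varies. By (P2), $\nu^w_{n,k}$ is associated.

*Step 2: growth.* Step 1 holds for every U-shaped $w$, so Lemma A.3 gives $\nu_{n-1,k}\unlhd\nu_{n,k}$.

*Step 3: more clusters.* Bias $\nu_{n,k+1}$ by the number of singletons, and call the result $\hat\nu$. By association and (P1), $\nu_{n,k+1}\unlhd\hat\nu$. By symmetry, this biasing is the same as conditioning the last unranked size to equal 1. Hence $\hat\nu$ is the law of $(X,1)$ with $X\sim\nu_{n-1,k}$.

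By Step 2, we can couple $X\unlhd X'$ with $X'\sim\nu_{n,k}$. For $j\le k$ we have $T_j((X,1))=T_j(X)\le T_j(X')$. For $j>k$, both $T_j((X,1))$ and $T_j(X')$ equal $n$. Thus $\hat\nu\unlhd\nu_{n,k}$, which completes the induction. ∎

## B Proofs of the Other Results

### B.1 Proof of Theorem 3.3

The density of $\nu^w_{n,k}$ with respect to $\nu^{w^\circ}_{n,k}$ is proportional to $\prod_jW_{x_j}/W^\circ_{x_j}$. It is decreasing because $\log(W_s/W_s^\circ)$ is concave. Likewise, the density of $\nu^{w'}_{n,k'}$ with respect to $\nu^{w^\circ}_{n,k'}$ is increasing. Theorem 3.2 and (P1) give
$$\nu^w_{n,k}\unlhd\nu^{w^\circ}_{n,k}\unlhd\nu^{w^\circ}_{n,k'}\unlhd\nu^{w'}_{n,k'} .$$
If $K\ge_{\rm st}K'$, first couple them with $K\ge K'$ and then apply this inequality conditionally. Conversely, $X\unlhd X'$ in $\mathcal I_n$ forces $K\ge K'$. ∎

### B.2 Proof of Corollary 3.6

Let $\delta\downarrow0$, with $c/\delta$ an integer if $0<c<\infty$, and put $w_s=h(s\delta)$. The second difference of $\log w$ is nonpositive at $s<c/\delta$ and nonnegative at $s>c/\delta$. So $w$ is U-shaped, whatever the sign at $c/\delta$.

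If $X\sim\nu^w_{\lfloor t/\delta\rfloor,k}$, then $\delta X$ converges in law to $\nu_t$, by convergence of Riemann sums of the continuous function $\prod_jh(u_j)$. Parts 1 and 3 of Theorem 3.2 pass to the limit. ∎

### B.3 Proof of Proposition 4.1

Let $h(u)=-c\,[(u-1)(u-2)(u-6)(u-9)]^2$, with $c>0$ so small that $|h''|\le1/30$ on $[0,13]$. Define
$$\log w_s^{\pm}=Nh(s/N)\pm\sqrt N\,4^{-s/N},\qquad1\le s\le13N .$$
Put $W_s^\pm=s!\,w_s^\pm/w_1^\pm$, and extend both sequences by setting $B_s=0$ for $s\ge13N$.

For $2\le s<13N$, the second difference of $\log W^\pm$ at $s$ is at least
$$\log(1+1/s)-\frac1{30N}-\frac2{N^{3/2}}\ \ge\ \frac1{13N}-\frac1{30N}-\frac2{N^{3/2}} .$$
This is positive for large $N$, so both sequences are balance-averse. Since $4^{-u}$ is convex, $B(W^-)\ge B(W^+)$. Take $W=W^-$ and $W'=W^+$.

A composition $Nu$ of $13N$ into three parts has log-weight
$$N\sum_jh(u_j)\pm\sqrt N\,Q(u),\qquad Q(u)=\sum_j4^{-u_j}.$$
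On the ranked simplex, $\sum_jh(u_j)\le0$, with equality only at $p=(9,2,2)$ and $p'=(6,6,1)$. Also $Q(p)<0.13$ and $Q(p')>0.25$. Choose arbitrarily small neighborhoods of $p$ and $p'$ on which $Q<0.15$ and $Q>0.22$, respectively. Outside them, all log-weights are at most $-\eta N+3\sqrt N$ for some $\eta>0$.

Under $w^-$, the composition $Np$ has log-weight above $-0.13\sqrt N$, while those near $Np'$ have log-weight below $-0.22\sqrt N$. Under $w^+$, the composition $Np'$ has log-weight above $0.25\sqrt N$, while those near $Np$ have log-weight below $0.15\sqrt N$. There are only $O(N^2)$ compositions, so both limits follow. ∎

### B.4 Proof of Theorem 4.2

*Sufficiency.* By (1), a pattern without inversions gives U-shaped weights. So (a) follows from Theorem 3.2 and Corollary 3.5.

If there is no inversion with $a\ge3$, then $\tilde w_s=w_{s+1}$ is U-shaped. Step 1 of Appendix A.3 uses only this fact and Theorem 3.2 for $\tilde w$, so $\nu^w_{n,k}$ is associated. The comparison in (b) then follows from (P1).

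*The counterexample weights.* Given an inversion $(a,b)$, take
$$w_s=L^{c(s)-a},\qquad c(s)=\min\{\max\{s,a\},b\},$$
with $L$ large. These weights have an ascent at $a$, a descent at $b$, and no others. Each violation below is a strict inequality involving finitely many weights. It therefore persists if, for $s\notin\{a,b\}$, we change $\log(\rho_s/\rho_{s-1})$ from $0$ to $-\eta\varepsilon_s$ with $\eta>0$ small. The perturbed weights lie in $\mathcal W(\varepsilon)$.

Put $C(x)=\sum_jc(x_j)$. As $L\to\infty$, the law $\nu_{n,k}$, conditioned on any nonempty set, concentrates on the maximizers of $C$ in that set. Each maximizer keeps a positive limiting mass.

For three parts we have
$$C(x)\le\max\{2a+b,\ n+(a-x_3)_+\}.\tag{4}$$
Indeed, if $x_2\le a$ then $C(x)\le2a+b$. If $x_2>a$, then $c(x_j)\le x_j$ for $j=1,2$, and $c(x_3)\le x_3+(a-x_3)_+$.

Let $A=\{x:x_1>b\}$, which is an increasing event.

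*Necessity in (a).* Take $n=a+b+1$.

* On $\mathcal I_n^2$, we have $C=a+b$ on $A$, while $C(b,a+1)=a+b+1$. So $\nu_{n,2}(A)\to0$.
* On $\mathcal I_{n-1}^2$, we have $C\equiv a+b$, and $(b+1,a-1)\in A$. So $\nu_{n-1,2}(A)$ is a positive constant.
* On $\mathcal I_n^3$, (4) gives $C\le2a+b$, with equality at $(b+1,a-1,1)\in A$. So $\nu_{n,3}(A)$ has a positive limit.

For large $L$, both $\nu_{n-1,2}\unlhd\nu_{n,2}$ and $\nu_{n,3}\unlhd\nu_{n,2}$ therefore fail. If $V$ makes $K$ uniform on $\{2,3\}$, the increasing events $A$ and $\{K\le2\}$ are negatively correlated.

*Necessity in (b).* Let $a\ge3$, $n=a+b+2$ and $k=3$. The event $S=\{x:x_3=1\}$ is increasing on $\mathcal I_n^3$.

On $A$ we have $x_2\le a$, so $C=2a+b$. The partition $(b,a+1,1)\in S$ has $C=2a+b+1$. Hence $\nu_{n,3}(A\mid S)\to0$. On $S^c$, (4) gives $C\le2a+b$, with equality at $(b+1,a-1,2)\in A$. Hence $\nu_{n,3}(A\mid S^c)$ has a positive limit.

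Since $\mathbf 1_A\le E_b\le n\mathbf 1_A$, for large $L$ the conditional mean of $E_b$ is smaller on $S$ than on $S^c$. That is,
$$\operatorname{Cov}_{\nu_{n,3}}(\mathbf 1_S,E_b)<0,$$
so association fails.

Finally, fix $W\in\mathcal W(\varepsilon)$ for which this covariance is negative, and put $W_s'=W_se^{\tau(s-b)_+}$. This lowers $B_b$ by $b\tau$ and changes no other term. For small $\tau>0$, we thus have $W'\in\mathcal W(\varepsilon)$ and $B(W)\ge B(W')$. The derivative of $\nu^{w'}_{n,3}(S)$ at $\tau=0$ is the negative covariance above. So $\nu^{w'}_{n,3}(S)<\nu^w_{n,3}(S)$ for small $\tau>0$, and the comparison fails. ∎
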